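\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\LFD}{\mathsf{LFD}}
\newcommand{\LI}{\mathsf{LFD}+\mathsf I}
\newcommand{\LC}{\mathsf{LFD}+\mathsf{Con}}
\newcommand{\LE}{\mathsf{LFD}^{=}}
\newcommand{\FO}{\mathsf{FO}(=)}
\newcommand{\Dmod}{\mathbb D}
\newcommand{\Emod}{\mathsf E}
\newcommand{\All}{\mathsf A}
\newcommand{\mem}{\mathrel{\varepsilon}}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\cN}{\mathcal N}

\title{\textbf{Short Proofs of the Connections between\\ Extended Modal Dependence Logics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

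\begin{document}
\maketitle

\begin{abstract}
Van Benthem, Shi and Ouyang recently showed that first-order logic with identity, over any finite relational vocabulary and finite set of variables, translates faithfully into the dependence logic $\LFD$ with independence atoms. We give a proof of about one page. One new binary predicate is read as membership, objects are the sets that it names, and identity is coextensiveness, so no equivalence or congruence axioms are needed. The same treatment of atoms yields their faithful translation from $\LFD$ with identity into $\LFD$ with conditional dependence. A short closure argument yields their SAT reduction from first-order logic to $\LFD$ with identity. Together these reprove that the three extensions and first-order logic are mutually SAT reducible, so that all three extensions are undecidable.
\end{abstract}

\section{Languages, semantics, and results}

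Vocabularies are finite and relational, variable sets are finite and nonempty, and domains are nonempty. We write $\FO$ for first-order logic with identity.

\smallskip

{\bf The basic system.} The logic $\LFD$ of Baltag and van Benthem \cite{BV21} is interpreted in \emph{dependence models} $(\mathfrak M,A)$. Here $\mathfrak M$ is a structure with domain $U$, and the \emph{team} $A\subseteq U^V$ is a nonempty set of assignments. We write $s=_Xt$ when $s$ and $t$ agree on $X$, write $s[x\mapsto u]$ for $s$ with the value of $x$ changed to $u$, and put $A(x):=\{s(x):s\in A\}$. Formulas are evaluated at members $s$ of $A$. Besides relational atoms and Boolean connectives, the language has
\begin{align*}
 s\models\Dmod_X\varphi&\iff t\models\varphi\text{ for all }t\in A\text{ with }t=_Xs,\\
 s\models D_Xy&\iff t(y)=s(y)\text{ for all }t\in A\text{ with }t=_Xs.
\end{align*}
The dual of $\Dmod_X$ is $\Emod_X$, and $\All:=\Dmod_\varnothing$ is the global modality. We omit set braces in subscripts.

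\smallskip

{\bf Three extensions.} The logics $\LI$, $\LC$ and $\LE$ add, in this order,
\begin{align*}
 s\models I_Xy&\iff\text{for each }u\in A(y)\text{, some }t\in A\text{ has }t=_Xs\text{ and }t(y)=u,\\
 s\models D^\alpha_Xy&\iff t(y)=s(y)\text{ for all }t\in A\text{ with }t=_Xs\text{ and }t\models\alpha,\\
 s\models x=y&\iff s(x)=s(y).
\end{align*}
Deleting from a team variables that a formula does not mention leaves the truth of that formula unchanged. We may therefore work with exactly the variables listed in each construction.

\smallskip

{\bf SAT reductions and translations.} A \emph{SAT reduction} is a computable map on formulas that preserves both satisfiability and unsatisfiability. For translations we follow van Benthem, Shi and Ouyang \cite[Section~1]{BSO26}, and as in their Remark~1.4 we first fix an arbitrary vocabulary and variable set for the source logic. A translation from $L_1$ into $L_2$ consists of a map $\mathbf t$ on formulas, an $L_2$-formula $\Gamma$, and a map $(\cN,s)\mapsto(\F(\cN),\bar s)$ from pointed models of $\Gamma$ to pointed $L_1$-models, such that for all source formulas $\varphi$,
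\begin{equation}
 \F(\cN),\bar s\models\varphi\iff\cN,s\models\mathbf t(\varphi).\tag{T}\label{T}
\end{equation}
It is \emph{faithful} if $\varphi_1,\dots,\varphi_n\models\psi$ is always equivalent to $\Gamma,\mathbf t(\varphi_1),\dots,\mathbf t(\varphi_n)\models\mathbf t(\psi)$. For this it suffices that
\begin{equation}
 \text{every pointed $L_1$-model is isomorphic to some }(\F(\cN),\bar s),\tag{S}\label{S}
\end{equation}
since \eqref{T} and \eqref{S} turn a counterexample to either consequence into a counterexample to the other. In the same way, $\varphi\mapsto\Gamma\land\mathbf t(\varphi)$ is then a SAT reduction, provided that $\Gamma$ and $\mathbf t$ are obtained effectively from the vocabulary and variables of $\varphi$.

\smallskip

{\bf Standard translations.} Each of the three extensions is SAT reducible to $\FO$ by a familiar argument \cite{BV21,GP21,BSO26}. View the team as a new $|V|$-ary relation $T$. Every truth clause above is a first-order condition on tuples in $T$, so recursion on $\varphi$ gives a first-order formula $\varphi^*(\vec v)$ expressing that $\varphi$ holds at the tuple $\vec v$. Then $\varphi$ is satisfiable iff $\exists\vec v\,(T\vec v\land\varphi^*(\vec v))$ is.

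\smallskip

{\bf Main results.} The substance of \cite{BSO26} lies in the other direction. Its main theorem is a faithful translation from $\FO$ into $\LI$, which we reprove in Section~\ref{sec:ind}. Section~\ref{sec:eq} gives a SAT reduction from $\FO$ to $\LE$, and Section~\ref{sec:con} a faithful translation from $\LE$ into $\LC$. The proofs use no lemma from earlier work. Composing the three effective constructions with the standard translations, and using the undecidability of $\FO$, we recover the overall conclusion of that paper.

\begin{corollary}
The logics $\FO$, $\LI$, $\LE$ and $\LC$ are SAT reducible to one another. In particular, the three extensions of $\LFD$ are undecidable.
\end{corollary}

{\bf Earlier work.} The theorems below are those of \cite{BSO26}, and our contribution is to the proofs. The undecidability of $\LE$ is due to Gr\"adel and P\"utzst\"uck \cite{GP21}. That of $\LI$ goes back to \cite{BV21}, whose argument was completed in \cite{BSO26}.

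Several of our tools are borrowed. Using independence atoms to make the team a product comes from \cite{BV21}. Evaluating every predicate at fixed auxiliary variables comes from \cite{BSO26}, and is a form of Tarski's simulation of substitution by identity (see \cite[Section~3]{AN11}). Defining identity as coextensiveness is an old device of set theory. Section~\ref{sec:eq} uses the copying of values from \cite{GP21} and the idea of a stack from \cite{BSO26}. Section~\ref{sec:con} follows \cite{BSO26} in using conditional dependence to make a correspondence one-to-one. Section~\ref{sec:disc} says which steps of the earlier proofs disappear.

\section{Translating $\FO$ into $\LI$}\label{sec:ind}

\subsection{The main result}

\begin{theorem}[{\cite[Theorem~2.1]{BSO26}}]\label{thm:main}
For every finite relational vocabulary and finite variable set, one can effectively construct a faithful translation from $\FO$ into $\LI$. It is also faithful over finite models.
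\end{theorem}

The obstacle is that different variables may range over unrelated sets of values, which $\LI$ cannot compare (cf.\ \cite[Remark~3.1]{BCK22}). We let each value name a set, and compare the sets.

Let $V$ be the set of source variables, and let $k\ge1$ bound the arities of the source predicates. Take new variables $C=\{c_1,\dots,c_k\}$ and put $W:=V\cup C$. Add one binary predicate $\varepsilon$, and read $c\mem x$ as `$c$ is a member of $x$'. For $x,y\in V$ put
\[
 x\approx y\ :=\ \Dmod_{x,y}\bigwedge_{c\in C}(c\mem x\leftrightarrow c\mem y).
\]
Our constraint says that each variable can be changed separately, and that all source variables name the same sets:
\[
 \Gamma_{\mathsf I}\ :=\ \All\Bigl(\ \bigwedge_{w\in W}I_{W\setminus\{w\}}w\ \land\bigwedge_{x,y\in V}\Emod_x\,(x\approx y)\Bigr).
\]

\subsection{A common domain of sets}

Let $\cN=(\mathfrak N,B)$ be a model of $\Gamma_{\mathsf I}$. The set named by an element $u$ of $\mathfrak N$ is
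\[
 [u]:=\{v\in B(c_1)\cup\dots\cup B(c_k):v\mem u\text{ holds in }\mathfrak N\}.
\]

\begin{lemma}[Common domain]\label{lem:domain}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $s\in B$, $w\in W$ and $u\in B(w)$, then $s[w\mapsto u]\in B$.
\item For $s\in B$ and $x,y\in V$, we have $s\models x\approx y$ iff $[s(x)]=[s(y)]$.
\item The nonempty set $Q:=\{[u]:u\in B(x)\}$ is the same for all $x\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) is the truth condition of $I_{W\setminus\{w\}}w$ at $s$.

(b) By (a), as $t\in B$ runs through the assignments agreeing with $s$ on $x,y$, the value $t(c)$ runs through all of $B(c)$. So $x\approx y$ says that $s(x)$ and $s(y)$ have the same members in each $B(c)$.

(c) If $u=s(x)$, a witness $t$ for $\Emod_x(x\approx y)$ at $s$ has $[t(y)]=[u]$ by (b). Thus every set named by a value of $x$ is named by a value of $y$, and conversely by symmetry.
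\end{proof}

Define $\F(\cN)$ to be the structure with domain $Q$ in which a relation holds of sets when it holds of some of their members:
\begin{equation}
 P^{\F(\cN)}(q_1,\dots,q_r)\iff P^{\mathfrak N}(v_1,\dots,v_r)\text{ for some }v_i\in q_i\cap B(c_i)\quad(1\le i\le r).\label{eq:pred}
\end{equation}
For $s\in B$, define $\bar s:V\to Q$ by $\bar s(x):=[s(x)]$.

\subsection{Syntactic translation}

The map $\rho$ commutes with the Boolean connectives and has the following clauses. The variables $x_1,\dots,x_r$ need not be distinct, and $r$ may be $0$.
\begin{align*}
 \rho(x=y)&:=x\approx y,\\
 \rho(P(x_1,\dots,x_r))&:=\Emod_V\bigl(P(c_1,\dots,c_r)\land c_1\mem x_1\land\dots\land c_r\mem x_r\bigr),\\
 \rho(\exists x\,\varphi)&:=\Emod_{V\setminus\{x\}}\,\rho(\varphi).
\end{align*}

\subsection{Checking the two model constructions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove \eqref{T} for $\rho$ by induction on formulas. The Boolean steps are immediate.

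(i) For $x=y$, the claim is Lemma~\ref{lem:domain}(b).

(ii) Consider $P(x_1,\dots,x_r)$. By Lemma~\ref{lem:domain}(a), as $t\in B$ runs through the assignments with $t=_Vs$, the tuple $(t(c_1),\dots,t(c_r))$ runs through $B(c_1)\times\dots\times B(c_r)$. So the translated atom holds at $s$ iff $P^{\mathfrak N}(v_1,\dots,v_r)$ for some $v_i\in B(c_i)$ with $v_i\mem s(x_i)$. This is \eqref{eq:pred} for $q_i=\bar s(x_i)$.

(iii) For $\exists x\,\varphi$, apply the induction hypothesis and the following consequence of Lemma~\ref{lem:domain}(a) and~(c):
\[
 \{\bar t:t\in B,\ t=_{V\setminus\{x\}}s\}=\{\bar s[x\mapsto q]:q\in Q\}.
\]

For \eqref{S}, take a structure $\mathfrak M$ with domain $U$. Let $\G(\mathfrak M)$ be $\mathfrak M$ with $\varepsilon$ interpreted as identity and with the full team $U^W$. Here $x\approx y$ holds at $s$ iff $s(x)=s(y)$, so $\Gamma_{\mathsf I}$ is true. Since $[u]=\{u\}$, the map $u\mapsto\{u\}$ is an isomorphism from $\mathfrak M$ onto $\F(\G(\mathfrak M))$. It takes any assignment $g:V\to U$ to $\bar s$, where $s\in U^W$ extends $g$.

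Both $\F$ and $\G$ preserve finiteness, which gives the claim about finite models.
\end{proof}

\section{Reducing $\FO$ to $\LE$}\label{sec:eq}

\subsection{The syntactic mapping}

Close the given formula existentially, put it into prenex form with distinct bound variables, and place a vacuous quantifier $\exists y_1$ in front. Call the result $\alpha$ and its matrix $\theta$. Let $X$ be its set of universal variables and $y_1,\dots,y_m$ its existential variables. Let $X_i\subseteq X$ consist of the universal variables to the left of $y_i$, so that $X_1=\varnothing$. A structure with domain $U$ satisfies $\alpha$ iff it has \emph{Skolem functions}: maps $f_i:U^{X_i}\to U$ such that every $g\in U^X$, extended by $y_i\mapsto f_i(g|_{X_i})$, satisfies $\theta$.

Take four new variables $p,q,w,z$. The variable $q$ will be a code for all the current values of $X\cup\{p\}$, while $p$ can store an earlier code. The variables $w,z$ carry values from one assignment to the next. Let $\mathbf t(\alpha)$ be $\All$ applied to the conjunction of
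\[
 \theta,\qquad D_{X_i}y_i\quad(1\le i\le m),\qquad D_qv\quad(v\in X\cup\{p\}),
\]
and the copying formulas
\begin{align}
 &\Emod_q(w=q),\qquad \Emod_w(p=w),\label{eq:save}\\
 &\Emod_{y_i,p}(z=y_i\land w=p)\quad(1\le i\le m),\qquad \Emod_{z,w}(q=w),\label{eq:restore}\\
 &\Emod_{(X\setminus\{x\})\cup\{p,z\}}(x=z)\quad(x\in X).\label{eq:write}
\end{align}

\begin{theorem}[{cf.\ \cite[Theorem~3.1]{BSO26}}]\label{thm:eq}
The sentence $\alpha$ is satisfiable iff $\mathbf t(\alpha)$ is. Hence $\FO$ is SAT reducible to $\LE$.
\end{theorem}

The formula $\mathbf t(\alpha)$ has polynomial size and modal depth two, and has no negations outside $\theta$ when $\Emod_X$ is taken as primitive. For identity-free $\alpha$ it thus lies, in negation normal form, in the fragment used in \cite{GP21,BSO26}. As in \cite{BSO26}, nothing is claimed here about finite satisfiability.

\subsection{Forward direction: sequences as codes}

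Let $\mathfrak M$ have domain $U$ and Skolem functions $f_i$ for $\alpha$. Adjoin to $U$, as new elements, the set $S$ of infinite sequences of members of $U^X$. Form the team of all $s$ for which $s(q),s(w)\in S$ and $s(z)\in U$ are arbitrary, and
\[
 s|_X=\operatorname{head}(s(q)),\qquad s(p)=\operatorname{tail}(s(q)),\qquad s(y_i)=f_i(s|_{X_i}).
\]
The matrix and the dependence atoms hold throughout. The first formulas of \eqref{eq:save} and \eqref{eq:restore} are witnessed by changing only $w$ and $z$. The other copying formulas are witnessed by keeping $w,z$ and choosing a new value of $q$, whose head and tail can be prescribed freely. So $\mathbf t(\alpha)$ holds.

\subsection{Reverse direction: writable values}

Let $(\mathfrak N,B)$ satisfy $\mathbf t(\alpha)$. Call an element $u$ \emph{writable} if, for all $s\in B$ and $x\in X$, some $t\in B$ has $t(x)=u$ and agrees with $s$ on $(X\setminus\{x\})\cup\{p\}$. Let $Q$ be the set of writable elements. Writing into one variable at a time, we get:
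\begin{equation}
 \text{for all $s\in B$, $Y\subseteq X$ and $g\in Q^Y$, some $t\in B$ has $t|_Y=g$ and $t(p)=s(p)$.}\label{eq:many}
\end{equation}

\begin{lemma}[Closure]\label{lem:closure}
If $r\in B$ takes only writable values on $X_i$, then $r(y_i)$ is writable.
\end{lemma}

\begin{proof}
Put $u:=r(y_i)$, and fix $s\in B$ and $x\in X$. Starting at $s$, the two steps in \eqref{eq:save} give $s_1\in B$ with $s_1(p)=s(q)$. By \eqref{eq:many} there is $s_2\in B$ with $s_2=_{X_i}r$ and $s_2(p)=s(q)$. The atom $D_{X_i}y_i$ yields $s_2(y_i)=u$. The two steps in \eqref{eq:restore} then give $s_3\in B$ with $s_3(z)=u$ and $s_3(q)=s(q)$. Since $q$ determines $X\cup\{p\}$, the assignments $s_3$ and $s$ agree on that set. Now \eqref{eq:write} at $s_3$ provides the required $t$.
\end{proof}

As $X_1=\varnothing$, the lemma shows that $Q\neq\varnothing$. For $g\in Q^{X_i}$, use \eqref{eq:many} to pick $r\in B$ extending $g$, and put $f_i(g):=r(y_i)$. This value is independent of $r$ by $D_{X_i}y_i$, and it lies in $Q$ by the lemma. Every $g\in Q^X$ also extends to a member of $B$, which satisfies $\theta$ and gives each $y_i$ the value $f_i(g|_{X_i})$. Since $\theta$ is quantifier-free, the $f_i$ are Skolem functions for the substructure of $\mathfrak N$ on $Q$. This proves Theorem~\ref{thm:eq}.\qed

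\section{Translating $\LE$ into $\LC$}\label{sec:con}

\subsection{The result and the syntactic translation}

\begin{theorem}[{\cite[Theorem~4.1]{BSO26}}]\label{thm:con}
For every finite relational vocabulary and finite variable set, one can effectively construct a faithful translation from $\LE$ into $\LC$ in which all conditions are atomic.
\end{theorem}

Take $V,C,W$ and $\varepsilon$ as in Section~\ref{sec:ind}. The map $\tau$ replaces each identity or relational atom by its image under $\rho$, and changes nothing else. The constraint is now
\[
 \Gamma_{\mathsf{Con}}:=\All\bigwedge_{x\in V,\ c\in C}\Bigl(\Emod_{W\setminus\{c\}}(c\mem x)\ \land\ \bigl(c\mem x\to(D_x^{c\,\varepsilon\,x}c\land D_c^{c\,\varepsilon\,x}x)\bigr)\Bigr).
\]

\subsection{A common domain of tuples}

Let $\cN=(\mathfrak N,B)$ be a model of $\Gamma_{\mathsf{Con}}$ with domain $N$.

\begin{lemma}\label{lem:inj}
For $x\in V$ and $c\in C$ there is an injection $h_{x,c}:B(x)\to N$ such that, for all $s\in B$,
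\begin{enumerate}[label=\textup{(\alph*)}]
\item $s[c\mapsto h_{x,c}(s(x))]\in B$;
\item $s\models c\mem x$ iff $s(c)=h_{x,c}(s(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the pairs $(t(x),t(c))$ with $t\in B$ and $t\models c\mem x$. By the conditional atoms, two such pairs have the same first entry iff they have the same second entry. So they form the graph of an injection $h_{x,c}$. The conjunct $\Emod_{W\setminus\{c\}}(c\mem x)$ shows that its domain is $B(x)$ and that (a) holds. Finally, (b) holds because the truth of $c\mem x$ depends only on the values of $c$ and $x$.
\end{proof}

For $s\in B$ and $x\in V$ put
\[
 \bar s(x):=\bigl(h_{x,c_1}(s(x)),\dots,h_{x,c_k}(s(x))\bigr)\in N^k.
\]
The model $\F(\cN)$ has the team $\{\bar s:s\in B\}$. Its domain consists of the tuples $\bar s(x)$ and all constant tuples in $N^k$; the latter only serve to retain objects that no assignment uses. Writing $q^i$ for the $i$th entry of $q$, we set
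\[
 P^{\F(\cN)}(q_1,\dots,q_r)\iff P^{\mathfrak N}(q_1^1,\dots,q_r^r).
\]

\subsection{Checking the two model constructions}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
We prove \eqref{T} for $\tau$ by induction, the Boolean steps again being immediate.

(i) By Lemma~\ref{lem:inj}(b), $x\approx y$ holds at $s$ iff, for all $c\in C$ and all $t\in B$ agreeing with $s$ on $x,y$, the equations $t(c)=h_{x,c}(s(x))$ and $t(c)=h_{y,c}(s(y))$ are equivalent. This is so if $\bar s(x)=\bar s(y)$. For the converse, take for $t$ the assignments in Lemma~\ref{lem:inj}(a).

(ii) An assignment $t\in B$ with $t=_Vs$ satisfies $\bigwedge_{i\le r}c_i\mem x_i$ iff $t(c_i)=\bar s(x_i)^i$ for all $i\le r$, by Lemma~\ref{lem:inj}(b). Such a $t$ exists, by $r$ applications of Lemma~\ref{lem:inj}(a). So $\tau(P(x_1,\dots,x_r))$ holds at $s$ iff $P^{\mathfrak N}(\bar s(x_1)^1,\dots,\bar s(x_r)^r)$, as required.

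(iii) The map $s\mapsto\bar s$ is onto the team of $\F(\cN)$. By injectivity of the $h_{x,c}$, we have $s(x)=t(x)$ iff $\bar s(x)=\bar t(x)$, for all $s,t\in B$ and $x\in V$. This settles both $D_Xy$ and $\Dmod_X\varphi$.

For \eqref{S}, let $\mathcal M=(\mathfrak M,A)$ have domain $U$. Let $\G(\mathcal M)$ be $\mathfrak M$ with $\varepsilon$ interpreted as identity and with the team $\{s\in U^W:s|_V\in A\}$. Then $s[c\mapsto s(x)]$ witnesses $\Emod_{W\setminus\{c\}}(c\mem x)$, and $c,x$ determine each other wherever they are equal. So $\Gamma_{\mathsf{Con}}$ holds, with $h_{x,c}(u)=u$. The map $u\mapsto(u,\dots,u)$ is therefore an isomorphism from $\mathcal M$ onto $\F(\G(\mathcal M))$ that takes $s|_V$ to $\bar s$.
\end{proof}

\section{Discussion}\label{sec:disc}

{\bf What the main proof avoids.} In \cite[Section~2]{BSO26}, every ordered pair of distinct variables receives its own surrogate for identity, governed by symmetry, totality and triangle axioms. Objects are the connected components of the resulting graph, and a shortest-path argument shows that the surrogates express lying in one component. A second set of auxiliary variables, with an axiom for each predicate and a coherence lemma, then makes the relations well defined. Remark~2.11 there suggests dropping that second set and the coherence axioms, while keeping components as objects.

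In Section~\ref{sec:ind} there is no graph and no choice of representatives. The formula $x\approx y$ expresses actual equality of two sets, and \eqref{eq:pred} is a condition on sets. The laws of identity thus hold automatically, and $\Gamma_{\mathsf I}$ does not mention the source predicates at all.

\smallskip

{\bf The other two connections.} The reduction in \cite[Section~3]{BSO26} evaluates ground Skolem terms by a recursive program that pushes and pops registers one by one. In Section~\ref{sec:eq}, one code saves all registers together, and Lemma~\ref{lem:closure} takes the place of the terms, the program and its verification. The translation in \cite[Section~4]{BSO26} adds diagonal assignments to the team, and so must mark the original assignments and relativize all modalities and dependence atoms to them. In Section~\ref{sec:con} every assignment represents a source assignment, and these operators stay as they are.

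\smallskip

{\bf Further directions.} We have not reproved the five-variable undecidability result or the undefinability results in the appendices of \cite{BSO26}. Nor do we settle the question raised there of whether $\FO$ translates faithfully into $\LE$ or $\LC$: the set of writable values still depends on the sentence being reduced.

\begin{thebibliography}{9}

\bibitem{AN11}
H.~Andr\'eka and I.~N\'emeti.
Formalizing set theory in weak logics, searching for the weakest logic with G\"odel's incompleteness property.
arXiv:1111.0995, 2011.

\bibitem{BV21}
A.~Baltag and J.~van Benthem.
A simple logic of functional dependence.
\emph{Journal of Philosophical Logic} 50(5):939--1005, 2021.

\bibitem{BCK22}
J.~van Benthem, B.~ten Cate and R.~Koudijs.
Local dependence and guarding.
arXiv:2206.06046, 2022.

\bibitem{BSO26}
J.~van Benthem, C.~Shi and W.~Ouyang.
Connecting extended modal dependence logics.
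arXiv preprint, November 2026.

\bibitem{GP21}
E.~Gr\"adel and P.~P\"utzst\"uck.
Logics of dependence and independence: the local variants.
arXiv:2102.10368, 2021.

\end{thebibliography}

\end{document}
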